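\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\proba}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\av}{av}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}

\title{Identification and estimation of bid-ask spreads \\ when trades depend on prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine when the bid-ask spread can be recovered from transaction prices if the direction of each trade may depend, in an arbitrary way, on past trades and on past and current price moves. For a mid price following a random walk with an unknown step distribution, the spread is identified if and only if the observed returns are not i.i.d. The exception does occur: independent fair trade signs can be coupled with a Brownian mid price so as to leave no trace in the returns, exactly when the spread is at most the interquartile range of a price increment. For centred steps with finite variance, we build a single estimator that is $\sqrt n$-consistent in every identified ergodic model, without any mixing condition, along with confidence sets valid in finite samples. Finally, for a fractional mid price with Hurst exponent above $1/2$, the spread is identified as soon as no pattern of signs is forbidden.
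\end{abstract}

\section{Introduction}

The bid-ask spread is the basic measure of the cost of trading. When quotes are not recorded, it has to be inferred from transaction prices, usually without knowing which trades were buys and which were sells.

Roll showed that this is possible when the trade signs are serially independent and unrelated to the mid price~\cite{Roll}. Later estimators allow for autocorrelated signs~\cite{CSS} or use high and low prices~\cite{CS,AR,AGK}. Brouty, Garcin, and Roccaro~\cite{BGR} treat a fractional mid price and exponentially correlated signs. They keep one hypothesis throughout, the independence between the signs and the mid price, and they close their article by proposing to relax it. This is the question we address.

There are good reasons to doubt this independence. Informed traders buy on good news, while stale quotes and contrarian trading act in the opposite direction. Correlation between microstructure noise and efficient returns is found in data~\cite{HL} and predicted by theory, typically with a negative sign~\cite{DS}. The standard view of its consequences is pessimistic. Once this correlation is unrestricted, autocovariances do not determine the size of the noise, and Hasbrouck's method~\cite{Hasbrouck}, based on the Beveridge-Nelson decomposition~\cite{BN}, gives only a lower bound.

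The closest work to ours is that of Chen, Linton, and Yi~\cite{CLY} and of Chen, Linton, Schneeberger, and Yi~\cite{CLSY}. Using characteristic functions, they identify the spread and estimate it at rate $\sqrt n$ when the distribution of the price increments is unknown. They cover several extensions of Roll's model, among them serially dependent signs and an adverse-selection term, each with a specified structure. Another line of research recovers dependent noise when the sampling step tends to zero, so that the noise dominates the returns~\cite{JLZ,LL}. As far as we know, no result covers an unspecified dependence between trades and prices at a fixed sampling step.

We assume only that trades do not anticipate future innovations of the mid price. For a random-walk mid price, we then give a complete answer.
\begin{itemize}
\item The spread is identified if and only if the observed returns are not i.i.d. (Theorem~\ref{thm:ident}).
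\item A nonzero spread with frequent reversals can produce i.i.d. returns, and we find the exact range of spreads for which this is possible (Theorem~\ref{thm:hidden}).
\item For centred increments with finite variance, one estimator achieves the rate $\sqrt n$ in every identified ergodic model, however long the memory of the trades (Theorem~\ref{thm:estim}).
\end{itemize}
We also show that persistence of the mid price helps: for a fractional Brownian motion (fBm) with $H>1/2$, the exception disappears (Theorem~\ref{thm:fbm}).

Two side results may be of independent interest. The first is a uniqueness theorem for the decomposition of a price into a random walk and any bounded non-anticipating noise. It can be read as a Beveridge-Nelson decomposition to all orders. It rests on an eigenfunction equation of the type used in~\cite{HS,Christensen}, but our eigenfunctions are complex, so the positivity argument of these works is not available. The second is an explicit replacement for Roll's formula.

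Section~\ref{sec:models} presents the models and the identification results, Section~\ref{sec:estim} the estimator, and Section~\ref{sec:conclusion} the remaining questions. All the proofs are in the appendices.

\section{Market models and spread identification}\label{sec:models}

\subsection{Framework}

Time $t\in\mathbb Z$ is counted in sampling steps. As in~\cite{Roll,BGR}, the observed log-price is $p_t=p_t^{\star}+\eta_t$, where $p^{\star}_t$ is the mid price, $\eta_t=\frac S2Y_t$ is the microstructure noise, $S\geq0$ is the spread, and $Y_t\in\{-1,1\}$ is the trade sign. With $\varepsilon_t=p^{\star}_t-p^{\star}_{t-1}$, the observed return is
\begin{equation}\label{eq:model}
r_t=p_t-p_{t-1}=\varepsilon_t+\eta_t-\eta_{t-1}.
\end{equation}
We write $\F_t=\sigma(r_s,\,s\leq t)$ for the observed history and $\G_t=\sigma(\varepsilon_s,\eta_s,\,s\leq t)$ for the complete one.

Two models are \emph{equivalent} if they give the same law to $(r_t)_{t\in\mathbb Z}$. A parameter of a model is \emph{identified} if it has the same value in all the equivalent models that satisfy the assumptions in force.

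\subsection{Identification for various dependence assumptions}

\subsubsection{Market model with independent price increments}

\begin{assum}\label{as:causal}
The increments $\varepsilon_t$ have a common distribution $\mu$, and $\varepsilon_t$ is independent of $\G_{t-1}$ for every $t$.
\end{assum}

\begin{assum}\label{as:stat}
The process $(\varepsilon_t,\eta_t)$ is strictly stationary.
\end{assum}

The distribution $\mu$ is unknown and need not have any moment. We denote its characteristic function by $\varphi$. The conditional law of $Y_t$ given $\G_{t-1}$ and $\varepsilon_t$ is free. The signs may be unbalanced, have long memory, and react nonlinearly to all the price moves up to and including the current one. As in Roll's model, $S$ is the width of the bounce around the random walk. If i.i.d. signs have a permanent impact, as in~\cite{GH}, this impact is part of $\varepsilon_t$ and $S$ is the transitory component of the quoted spread.

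Our main tool is the conditional characteristic function $g_t(u)=\E[e^{-iu\eta_t}\,|\,\F_t]$, viewed as a function of the path of the returns. Since $r_t-\eta_t=\varepsilon_t-\eta_{t-1}$, Assumption~\ref{as:causal} gives
\begin{equation}\label{eq:eigen}
\E\left[e^{iur_t}g_t(u)\,\middle|\,\F_{t-1}\right]=\varphi(u)\,g_{t-1}(u),\qquad u\in\mathbb R.
\end{equation}
This is an eigenfunction equation for an operator that depends only on the law of the returns. The next result shows that it determines $\varphi$, and also $g_t$ up to a factor constant in time. The noise need not be binary here.

\begin{pro}\label{pro:unique}
Consider two equivalent models of the form~\eqref{eq:model}, with arbitrary bounded real noises $\eta$ and $\eta'$, both satisfying Assumptions~\ref{as:causal} and~\ref{as:stat}. Then $\mu=\mu'$ and, almost surely,
$$g_t(u)\,g'_{t-1}(u)=g'_t(u)\,g_{t-1}(u)\qquad\text{for all }u\in\mathbb C,$$
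where primes refer to the second model.
\end{pro}

The proof is in Appendix~\ref{app:unique}. For a binary noise, the ratio $g_t/g_{t-1}$ is either constant in $u$ or periodic with smallest period $2\pi/S$. This leads to our main result, proved in Appendix~\ref{app:ident}.

\begin{thm}\label{thm:ident}
In the model~\eqref{eq:model}, under Assumptions~\ref{as:causal} and~\ref{as:stat}:
\begin{enumerate}
\item[(i)] the distribution $\mu$ is identified;
\item[(ii)] the spread $S$ is identified if and only if the returns are not i.i.d.;
\item[(iii)] if $\mu$ has mean zero, the returns are i.i.d. if and only if $\E[r_t\,|\,\F_{t-1}]=0$.
\end{enumerate}
\end{thm}

Any predictability of the returns, linear or not, is thus enough to determine the spread exactly. When Roll's covariance is nonzero and the order flow is balanced, there is an explicit formula, proved in Appendix~\ref{app:formula}.

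\begin{pro}\label{pro:formula}
Under Assumptions~\ref{as:causal} and~\ref{as:stat}, suppose that $\E[\varepsilon_t]=0$, $\E|\varepsilon_t|^3<\infty$, $(\eta_t)$ is ergodic with mean zero, and $\E[r_0r_1]\neq0$. Then
$$S^2=6\sigma^2-2\,\frac{\E[r_0r_1^3]+3\Lambda}{\E[r_0r_1]},$$
where $\sigma^2=\Var(\varepsilon_t)=\lim_{k\to\infty}\Var(p_k-p_0)/k$ and
$$\Lambda=\lim_{K\to\infty}\frac1K\sum_{k=1}^K\E\left[r_0(r_1^2-\sigma^2)(p_{k+1}-p_1)\right].$$
\end{pro}

\subsubsection{Market model with a hidden spread}

One might expect that the returns are i.i.d. only when $S=0$ or when the sign never changes. This is false once trades can react to prices. Let $\mu^{(a)}$ be the translate of a measure $\mu$ by $a$, and let
$$\omega(S)=\left(\mu\wedge\mu^{(S)}\right)(\mathbb R)$$
be the mass shared by the laws of $\varepsilon_t$ and $\varepsilon_t+S$. We write $q=\proba(Y_t\neq Y_{t-1})$ for the probability of a reversal.

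\begin{thm}\label{thm:hidden}
Fix a distribution $\mu$, a spread $S>0$, and $q\in(0,1]$. There is a model satisfying Assumptions~\ref{as:causal} and~\ref{as:stat}, with these parameters, with $\proba(Y_t=1)=1/2$, and with i.i.d. returns, if and only if
$$q\leq\omega(S).$$
The returns then have distribution $\mu$, and $(Y_t)$ can be chosen to be a symmetric Markov chain. Moreover, if $\E|\varepsilon_t|<\infty$, every model satisfying Assumptions~\ref{as:causal} and~\ref{as:stat} with $S>0$ and i.i.d. returns has $\Cov(\varepsilon_t,Y_t)=-qS$.
\end{thm}

The proof is in Appendix~\ref{app:hidden}. For $\mu=\mathcal N(0,\sigma^2)$, we have $\omega(S)=2\Phi(-S/(2\sigma))$, where $\Phi$ is the standard Gaussian distribution function. The construction then reverses the previous sign with probability
$$\frac{q}{\omega(S)}\min\left\{1,\exp\left(\frac{SY_{t-1}\varepsilon_t-S^2/2}{\sigma^2}\right)\right\}.$$
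This is a Metropolis rule with an auxiliary direction, an idea we borrow from the simulation literature~\cite{Gustafson}.

Take the Brownian models of~\cite{BGR}, with sign autocorrelation $\rho^k$ at lag $k$, and remove only the independence between the two processes. Then $q=(1-\rho)/2$, and the sampled transaction price can be exactly a Gaussian random walk if and only if
$$S\leq2\sigma\,\Phi^{-1}\left(\frac{3+\rho}4\right).$$
For independent signs, this bound is about $1.349\,\sigma$, the interquartile range of $\varepsilon_t$. With the parameters simulated in~\cite{BGR}, a daily volatility of $3\%$ and 480 observations per day, it equals $0.185\%$. A spread of $0.01\%$ is then hidden by a coupling in which the correlation between $\varepsilon_t$ and $Y_t$ is only about $-0.04$.

The last statement of Theorem~\ref{thm:hidden} has a reassuring consequence. If $qS>0$ and trades are nonnegatively correlated with the current price move, as under adverse selection, the spread is always identified.

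\subsubsection{Market models with weaker assumptions}

Assumption~\ref{as:causal} has two natural weakenings, and Theorem~\ref{thm:ident} fails for both. The examples are in Appendix~\ref{app:sharp}.

\begin{pro}\label{pro:sharp}
There are equivalent stationary models with different spreads and with returns that are not i.i.d., if Assumption~\ref{as:causal} is replaced by either of the following conditions:
\begin{enumerate}
\item[(a)] the $\varepsilon_t$ are i.i.d. Gaussian;
\item[(b)] $\E[\varepsilon_t\,|\,\G_{t-1}]=0$.
\end{enumerate}
\end{pro}

\subsubsection{Market model with autocorrelated price increments}

We now turn to the fractional mid price of~\cite{BGR}. Its increments are predictable, so the absence of anticipation is expressed through the innovations.

\begin{assum}\label{as:fbm}
The mid price is $\sigma B^H_t$, where $\sigma>0$ and $B^H$ is an fBm with $H\in(1/2,1)$. In addition:
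\begin{itemize}
\item the innovation $e_t=\varepsilon_t-\E[\varepsilon_t\,|\,\varepsilon_s,\,s<t]$ is independent of $\G_{t-1}$;
\item for every $k$, each value in $\{-1,1\}^{k+1}$ is taken by $(Y_{-k},\dots,Y_0)$ with positive probability.
\end{itemize}
\end{assum}

The last condition concerns only the marginal law of the signs. It holds for independent fair signs and for the signs of an Ornstein-Uhlenbeck process, which are the cases simulated in~\cite{BGR}. By Lemma~\ref{lem:filter}, $e_t=\sum_{k\geq0}a_k\varepsilon_{t-k}$, with absolutely summable coefficients that depend only on $H$. We define
$$W_n=\sum_{t=1}^n\frac{n-t+1}{n}\sum_{k\geq0}a_kr_{t-k},\qquad \varsigma_n^2=\Var(e_0)\sum_{t=1}^n\frac{t^2}{n^2}.$$

\begin{thm}\label{thm:fbm}
Under Assumption~\ref{as:fbm}, the parameters $H$, $\sigma$, and $S$ are identified, and
$$S=\frac{2}{\sum_k|a_k|}\ \lim_{\lambda\to+\infty}\ \lim_{n\to\infty}\ \frac1\lambda\left(\log\E\left[e^{\lambda W_n}\right]-\frac{\lambda^2\varsigma_n^2}{2}\right).$$
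\end{thm}

The proof, in Appendix~\ref{app:fbm}, does not use stationarity of the signs. The contrast with Theorem~\ref{thm:hidden} comes from the identity $\sum_ka_k=0$, which fails for $H=1/2$.

\section{An estimator for all the identified random-walk models}\label{sec:estim}

We return to Assumption~\ref{as:causal} and observe $r_1,\dots,r_n$. Proposition~\ref{pro:formula} involves long-run limits. Truncating them creates a bias that depends on the memory of the trades, about which we know nothing. We therefore look for estimating equations that need no truncation.

\begin{assum}\label{as:bounds}
$\E[\varepsilon_t]=0$, $\E[\varepsilon_t^2]\leq1$, and $S\leq2$.
\end{assum}

For log-prices, these bounds are a volatility of $100\%$ per step and a spread of $200\%$. Any other known bounds reduce to these by a change of unit.

The idea is to combine the martingale differences behind~\eqref{eq:eigen} with predictable weights, chosen so that all the unobserved signs telescope. What remains is a martingale and one boundary term, both controlled by an observable running sum $Q_t$. The difficulty is to keep $Q_t$ bounded. Since the returns are predictable, a feedback can pull $Q_t$ toward zero. Predictability may however vanish for arbitrarily long periods, so we add a weight that shuts the procedure down during such periods.

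\subsection{Construction}

A \emph{design} is a pair $(\psi,K)$. Here $K\geq1$ is an integer and $\psi=v\mathbf 1_{B}$, where $v$ is rational and $B$ is a box with rational corners in some $\mathbb R^m$. We set $\psi_{t-1}=\psi(r_{t-1},\dots,r_{t-m})$ for $t>m$, and $\psi_{t-1}=0$ otherwise. The design determines the constants
$$L=\max(1,|v|),\quad u=\frac1{100L},\quad M=\frac{3L}{u},\quad \theta=\frac1{8M},\quad R=21M^2.$$
For a complex number $z$, let
$$\varphi_z=1-\frac{u^2z}{2},\qquad \xi_t(z)=\frac{e^{iur_t}-\varphi_z}{iu}.$$
By Assumption~\ref{as:bounds}, $\varphi(u)=\varphi_{z_0}$ for some $|z_0|\leq1$.

Block $j$ consists of the times $(j-1)K<t\leq jK$, and $\langle\cdot\rangle_j$ denotes the average over these times. The block is \emph{good} if
$$\left|\langle\psi_{t-1}\xi_t(0)\rangle_j-1\right|\leq\tfrac14\quad\text{and}\quad\left|\langle\xi_t(0)\rangle_j\right|\leq5u,$$
and \emph{bad} otherwise. The weights are $w_0=1$ and
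\begin{equation}\label{eq:gate}
w_j=\begin{cases}\min\{1,(1+\theta)w_{j-1}\}&\text{if block $j$ is good,}\\ \theta w_{j-1}&\text{if block $j$ is bad.}\end{cases}
\end{equation}
We run two separate recursions, indexed by $\ell\in\{1,2\}$. In each of them, $Q_0=0$,
$$Q_t=Q_{t-1}+C_{t-1}\xi_t(z)-A_{t-1}\overline{\xi_t(z)},\qquad x_j=Q_{jK}/K,$$
and, for $t$ in block $j$,
$$\begin{array}{lll}
C_{t-1}=w_{j-1}(1-x_{j-1}\psi_{t-1}),&A_{t-1}=0&\text{if }\ell=1,\\
C_{t-1}=-w_{j-1}x_{j-1}\psi_{t-1},&A_{t-1}=w_{j-1}\psi_{t-1}&\text{if }\ell=2.
\end{array}$$
Let $N=K\lfloor n/K\rfloor$ and $\kappa(s)=\frac{us}2\cot\frac{us}2$, with $\kappa(0)=1$. For a candidate spread $s\in[0,2]$, recursion $\ell$ gives the empirical moment
$$m_\ell(s,z)=\frac1N\sum_{t=1}^N\Big[\kappa(s)\big(C_{t-1}\xi_t+A_{t-1}\overline{\xi_t}\big)+\big(iuQ_{t-1}-\varphi_zC_{t-1}-\overline{\varphi_z}A_{t-1}\big)r_t\Big].$$

Finally, we enumerate the designs by $d=1,2,\dots$, and define
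$$T_n(s)=\sum_{d\leq n,\ K_d\leq n}\frac{2^{-d}N_d}{(K_dM_dR_d)^2}\ \min_{|z|\leq1}\left(|m_{1,d}(s,z)|^2+|m_{2,d}(s,z)|^2\right).$$
The estimator $\widehat S_n$ is the smallest minimizer of the continuous function $T_n$ on $[0,2]$. In the spirit of Anderson and Rubin~\cite{AndR}, we obtain a confidence set by inverting a test:
$$I_n(\alpha)=\{s\in[0,2]:T_n(s)\leq1/\alpha\}.$$

\subsection{Statistical properties}

\begin{thm}\label{thm:estim}
Suppose that Assumptions~\ref{as:causal} and~\ref{as:bounds} hold, and let $\alpha\in(0,1)$.
\begin{enumerate}
\item[(i)] For every $n$, $\proba(S\in I_n(\alpha))\geq1-\alpha$.
\item[(ii)] If Assumption~\ref{as:stat} also holds and the returns are ergodic and not i.i.d., then
$$\widehat S_n-S=\mathcal O_{\proba}(n^{-1/2})\qquad\text{and}\qquad\sup_{s\in I_n(\alpha)}|s-S|=\mathcal O_{\proba}(n^{-1/2}),$$
with the convention $\sup\emptyset=0$.
\end{enumerate}
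\end{thm}

The proof is in Appendix~\ref{app:estim}. Part (i) needs neither stationarity nor identification, so it also covers the hidden spreads of Theorem~\ref{thm:hidden}. By Theorem~\ref{thm:ident}, the exclusion of i.i.d. returns in part (ii) is necessary.

The rate cannot be improved in the local minimax sense, even in Roll's Gaussian model. Indeed, conditioning on the signs bounds the Kullback-Leibler divergence between the samples with spreads $S$ and $S'$ by $n(S-S')^2/(2\sigma^2)$. Our numerical constants are chosen to simplify the proof and are very conservative. We make no claim about efficiency or accuracy at usual sample sizes.

\section{Conclusion}\label{sec:conclusion}

Independence between trades and prices is not needed to recover the spread around a random walk. It is enough that trades do not anticipate the mid price and that the observed returns are not i.i.d. In the ergodic, finite-variance case, the spread is then estimable at the parametric rate. The exceptional case has an exact threshold and does not arise for a persistent fractional mid price.

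For this fractional model, we have proved identification only, and the case $H<1/2$ remains open. The efficient choice of the weights in Section~\ref{sec:estim}, and an evaluation on market data, are also left for future work.

\appendix

\section{Useful lemmas}

The first lemma is deterministic. It shows that the weights~\eqref{eq:gate} keep a feedback recursion bounded, whatever the order of the good and bad blocks.

\begin{lem}\label{lem:gate}
Let $M\geq1$, $\theta=1/(8M)$, and $R=21M^2$. Label each $j\geq1$ as good or bad, and define $w_j$ by~\eqref{eq:gate}, with $w_0=1$. Let $X_j,B_j$ be complex numbers of modulus at most $M$, with $|X_j-1|\leq1/2$ for good $j$. Set $x_0=0$ and
$$x_j=x_{j-1}+w_{j-1}(B_j-x_{j-1}X_j).$$
Then $|x_j|\leq R$ for all $j$. Moreover, if $|B_j|\leq b$ for good $j$, and if $\beta$ is the proportion of bad indices in $\{1,\dots,J\}$, then
$$\frac1J\sum_{j=1}^J(1-w_{j-1})\leq\left(1+\frac2\theta\log\frac1\theta\right)\beta,\qquad\frac1J\sum_{j=1}^Jw_{j-1}|x_{j-1}|\leq2b+2R\beta.$$
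\end{lem}

\begin{proof}
Let $V_j=(|x_j|+1)(1+2Mw_j)$, and write $x=|x_{j-1}|$ and $w=w_{j-1}\in(0,1]$. If $j$ is bad, then
$$V_j\leq(x+1)(1+Mw)(1+w/4)\leq(x+1)(1+2Mw)=V_{j-1}.$$
If $j$ is good, then
\begin{equation}\label{eq:contract}
|x_j|\leq(1-w/2)\,x+w|B_j|.
\end{equation}
When $x\geq4M+1$, this gives $|x_j|+1\leq(x+1)(1-w/4)$. Since $1+2Mw_j\leq(1+2Mw)(1+w/4)$, we again have $V_j\leq V_{j-1}$. When $x<4M+1$, it gives $V_j\leq(5M+2)(1+2M)\leq R$. As $V_0\leq R$, induction yields $|x_j|\leq V_j\leq R$.

The sequence $-\log w_j$ is nonnegative and starts at zero. It increases by $\log(1/\theta)$ at a bad index. At a good index it decreases by $\min\{-\log w,\log(1+\theta)\}\geq\frac\theta2(1-w)$. The sum of $1-w_{j-1}$ over good indices is therefore at most $\frac2\theta\log(\frac1\theta)\beta J$, and the bad indices add at most $\beta J$.

Finally, $wx/2\leq|x_{j-1}|-|x_j|+b$ at a good index, by~\eqref{eq:contract}. The same inequality holds at a bad index with $R$ in place of $b$. Summing over $j$ gives the last bound.
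\end{proof}

The second lemma is a standard property of fractional Gaussian noise, which we prove for completeness.

\begin{lem}\label{lem:filter}
If $\varepsilon_t=\sigma(B^H_t-B^H_{t-1})$ with $H\in(1/2,1)$, its innovation is $e_t=\sum_{k\geq0}a_k\varepsilon_{t-k}$, where the real coefficients $a_k$ depend only on $H$ and satisfy $a_0=1$, $\sum_k|a_k|<\infty$, and $\sum_ka_k=0$.
\end{lem}

\begin{proof}
The spectral density of $\varepsilon_t$ with respect to $dx/(2\pi)$ is
$$f(x)=c\,|1-e^{ix}|^2\sum_{j\in\mathbb Z}|x+2\pi j|^{-2H-1}$$
for some $c>0$~\cite[Chapter 2]{Beran}. Hence $f=|1-e^{ix}|^{1-2H}f_0$, where $f_0$ is even, periodic, positive, and continuously differentiable. The Fourier coefficients $c_k$ of $\log f_0$ are thus real and absolutely summable. Define
$$a(z)=\sum_{k\geq0}a_kz^k=(1-z)^{H-1/2}\exp\Big(-\sum_{k\geq1}c_kz^k\Big).$$
Both factors have absolutely summable coefficients, $a(0)=1$, $a(1)=0$, and $|a(e^{ix})|^2f(x)=e^{c_0}$. The variance of $\sum_ka_k\varepsilon_{t-k}$ is therefore $e^{c_0}=\exp\left(\frac1{2\pi}\int_{-\pi}^{\pi}\log f\right)$. By Kolmogorov's formula~\cite[Section 5.8]{BD}, this is the minimal mean square error of one-step prediction. The uniqueness of the orthogonal projection concludes.
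\end{proof}

\section{Proofs for the market models with uncorrelated price increments}

We use several times that a bounded stationary martingale $Z_t$ is constant in time, because $\E|Z_t-Z_{t-1}|^2=\E|Z_t|^2-\E|Z_{t-1}|^2=0$.

\subsection{Proof of Proposition~\ref{pro:unique}}\label{app:unique}

\begin{proof}
We work on the space of paths of $(r_t)$, with its common law. Using regular conditional distributions, $g_t$ and $g'_t$ are random entire functions on this space, jointly stationary in $t$. Each satisfies~\eqref{eq:eigen}, with $\varphi$ and $\varphi'$ respectively. Let $\mathcal I$ be the $\sigma$-field of shift-invariant events. Up to null sets, it is contained in every $\F_t$. We put $g_*=\E[g_t\,|\,\mathcal I]$ and $g'_*=\E[g'_t\,|\,\mathcal I]$. These are entire functions that do not depend on $t$.

The noises are bounded, so there is a deterministic $u_0>0$ such that $g_t$, $g'_t$, $g_*$, and $g'_*$ are within $1/2$ of $1$ on the complex disc $|u|\leq u_0$. On this disc, $f_t=g_t/g_*$ and $f'_t=g'_t/g'_*$ are holomorphic and bounded by $3$, with conditional mean $1$ given $\mathcal I$. They still satisfy~\eqref{eq:eigen}, because $g_*$ and $g'_*$ are $\F_{t-1}$-measurable. We expand their difference:
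$$d_t(u)=f_t(u)-f'_t(u)=\sum_{k\geq0}d_{t,k}u^k,\qquad|d_{t,k}|\leq6u_0^{-k},\qquad\E[d_{t,k}\,|\,\mathcal I]=0.$$
For real $u$ in the disc, subtracting the two versions of~\eqref{eq:eigen} gives
\begin{equation}\label{eq:diff}
\E\left[e^{iur_t}d_t(u)\,\middle|\,\F_{t-1}\right]=\varphi(u)d_{t-1}(u)+\big(\varphi(u)-\varphi'(u)\big)f'_{t-1}(u).
\end{equation}

Suppose that some $d_{0,k}$ is not almost surely zero, and take the smallest such $k$. Taking expectations in~\eqref{eq:diff} and using dominated convergence, we get
$$\varphi(u)-\varphi'(u)=\E\left[(e^{iur_t}-1)d_t(u)\right]=o(|u|^k)\qquad\text{as }u\to0.$$
We now divide~\eqref{eq:diff} by $u^k$ and let $u\to0$. The limit in $L^1$ is $\E[d_{t,k}\,|\,\F_{t-1}]=d_{t-1,k}$. So $(d_{t,k})_t$ is a bounded stationary martingale. It is constant in time, hence $\mathcal I$-measurable, hence equal to $\E[d_{t,k}\,|\,\mathcal I]=0$. This is a contradiction.

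Therefore $f_t=f'_t$ on the disc. By analytic continuation, $g_tg'_*=g'_tg_*$ and $g_tg'_{t-1}=g'_tg_{t-1}$ on $\mathbb C$. We multiply~\eqref{eq:eigen} by $g'_*(u)$, multiply its counterpart for the second model by $g_*(u)$, and subtract. This gives
$$\big(\varphi(u)-\varphi'(u)\big)\,g_{t-1}(u)\,g'_*(u)=0.$$
By continuity, this holds almost surely for all real $u$ at once. The entire function $g_{t-1}g'_*$ equals $1$ at zero, so its zeros are isolated. Hence $\varphi=\varphi'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ident}}\label{app:ident}

\begin{proof}
Part (i) is contained in Proposition~\ref{pro:unique}. For the other parts, we first note that
\begin{equation}\label{eq:iid}
g_t=g_{t-1}\text{ almost surely}\quad\Longrightarrow\quad\text{the returns are i.i.d.}
\end{equation}
Indeed, \eqref{eq:eigen} then reads $\left(\E[e^{iur_t}\,|\,\F_{t-1}]-\varphi(u)\right)g_{t-1}(u)=0$. The zeros of $g_{t-1}$ are isolated, so the conditional law of $r_t$ given $\F_{t-1}$ is $\mu$.

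Suppose that the returns are not i.i.d., and let $\pi_t=\proba(Y_t=1\,|\,\F_t)$. By~\eqref{eq:iid}, $S>0$ and the event $\{\pi_1\neq\pi_0\}$ has positive probability. On this event,
$$\frac{g_1(u)}{g_0(u)}=\frac{\pi_1+(1-\pi_1)e^{iuS}}{\pi_0+(1-\pi_0)e^{iuS}}$$
is an injective M\"obius transform of $e^{iuS}$. The set of periods of this meromorphic function is thus exactly $(2\pi/S)\mathbb Z$. By Proposition~\ref{pro:unique}, an equivalent model has the same ratio. Since the ratio is not constant, we have $S'>0$ and $\pi'_1\neq\pi'_0$ on this event, and the set of periods is also $(2\pi/S')\mathbb Z$. Hence $S'=S$.

Conversely, if the returns are i.i.d., the model with $\varepsilon'_t=r_t$ and $Y'_t=1$ is equivalent for every $S'$. This proves (ii).

For (iii), i.i.d. returns clearly have conditional mean $\E[r_t]=0$. Conversely, if $\E[r_t\,|\,\F_{t-1}]=0$, then~\eqref{eq:model} shows that $\E[\eta_t\,|\,\F_t]=S(\pi_t-1/2)$ is a bounded stationary martingale. It is constant in time, so $g_t=g_{t-1}$ and~\eqref{eq:iid} applies.
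\end{proof}

\subsection{Proof of Proposition~\ref{pro:formula}}\label{app:formula}

\begin{proof}
Let $h=S/2$ and $\gamma=\E[r_0r_1]$. We multiply the identity $(r_1-\eta_1)^3=(\varepsilon_1-\eta_0)^3$ by $r_0$ and take expectations. Using $\eta_t^2=h^2$, $\E[r_0]=0$, and Assumption~\ref{as:causal}, we get
$$\E[r_0r_1^3]-3\E[r_0r_1^2\eta_1]+3h^2\gamma-h^2\E[r_0\eta_1]=-(3\sigma^2+h^2)\E[r_0\eta_0].$$
Since $\E[r_0\eta_0]=\E[r_0\eta_1]-\gamma$, this becomes
$$\E[r_0r_1^3]-3\E[Z\eta_1]+(2h^2-3\sigma^2)\gamma=0,\qquad Z=r_0(r_1^2-\sigma^2).$$
The variable $Z$ is integrable and $\G_1$-measurable, so $\E[Z(p_{k+1}-p_1)]=\E[Z(\eta_{k+1}-\eta_1)]$. The ergodic theorem and dominated convergence give $\Lambda=-\E[Z\eta_1]$, and the formula follows. The expression of $\sigma^2$ as a limit holds because the noise is bounded.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hidden}}\label{app:hidden}

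\begin{proof}
Suppose that $S>0$ and that the returns are i.i.d. The model with $\varepsilon'_t=r_t$ and $\eta'_t=0$ is equivalent. By Proposition~\ref{pro:unique}, $r_t$ has distribution $\mu$ and $g_t=g_{t-1}$. Thus $\pi_t$ is a shift-invariant function of an i.i.d. sequence. It is therefore deterministic, which means that $Y_t$ is independent of $\F_t$. If $\E|\varepsilon_t|<\infty$, it follows that
$$0=\Cov(r_t,Y_t)=\Cov(\varepsilon_t,Y_t)+\tfrac S2\E[(Y_t-Y_{t-1})Y_t]=\Cov(\varepsilon_t,Y_t)+qS.$$

If the signs are balanced, then for every Borel set $B$,
$$\proba(r_t\in B,Y_t=1)=\tfrac12\mu(B)=\proba(\varepsilon_t\in B,Y_{t-1}=1).$$
We remove from both sides the contribution of $\{Y_{t-1}=Y_t=1\}$, on which $r_t=\varepsilon_t$:
$$\proba(\varepsilon_t+S\in B,\,Y_{t-1}=-1,\,Y_t=1)=\proba(\varepsilon_t\in B,\,Y_{t-1}=1,\,Y_t=-1).$$
This common measure has mass $q/2$. The left side is at most $\mu^{(S)}(B)/2$ and the right side is at most $\mu(B)/2$. Hence $q\leq\omega(S)$.

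Conversely, let $q\leq\omega(S)$ and $\nu=\frac{q}{\omega(S)}\,(\mu\wedge\mu^{(S)})$. Both $\nu$ and $\nu^{(-S)}$ are at most $\mu$ and have mass $q$. At each step, draw $\varepsilon_t$ from $\mu$, independently of the past. Then reverse the sign with probability $\frac{d\nu}{d\mu}(\varepsilon_t)$ if $Y_{t-1}=1$, and with probability $\frac{d\nu^{(-S)}}{d\mu}(\varepsilon_t)$ if $Y_{t-1}=-1$. The signs form a symmetric Markov chain with reversal probability $q$. We take the stationary version, which satisfies Assumptions~\ref{as:causal} and~\ref{as:stat}.

When $Y_{t-1}$ is uniform,
\begin{align*}
\proba(r_t\in\cdot\,,Y_t=1)&=\tfrac12(\mu-\nu)+\tfrac12\nu=\tfrac12\mu,\\
\proba(r_t\in\cdot\,,Y_t=-1)&=\tfrac12\big(\mu-\nu^{(-S)}\big)+\tfrac12\nu^{(-S)}=\tfrac12\mu.
\end{align*}
The law of $(r_t,Y_t)$ given $\G_{t-1}$ depends only on $Y_{t-1}$. By induction on $t$, the variables $r_1,\dots,r_t,Y_t$ are therefore independent, and each return has distribution $\mu$.
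\end{proof}

\subsection{Proof of Proposition~\ref{pro:sharp}}\label{app:sharp}

\begin{proof}
(a) Take the process $(\varepsilon_t,Y_t)$ of Theorem~\ref{thm:hidden}, with $\mu=\mathcal N(0,1)$, spread $1$, and $q=1/2$. The variables $\varepsilon'_t=\varepsilon_t+\frac12(Y_t-Y_{t-1})$ are i.i.d. Gaussian. The returns
$$r_t=\varepsilon_t+(Y_t-Y_{t-1})=\varepsilon'_t+\tfrac12(Y_t-Y_{t-1})$$
have two representations, with spreads $2$ and $1$. They are not i.i.d., by Theorem~\ref{thm:hidden} applied to the first one, because $\omega(2)<1/2$.

(b) Take Roll's model, with centred Gaussian $\varepsilon_t$, half-spread $h>0$, and i.i.d. fair signs independent of $(\varepsilon_t)$. Let $h'>h$, and take the volatility large enough that $h+h'\leq\E|\varepsilon_0|$. Put $\rho=h/h'$ and $b=h'(1-\rho^2)/\E|\varepsilon_0|\leq1-\rho$. Given the whole process $(\varepsilon,Y)$, draw independent signs $Y'_t$ with means $\rho Y_t-b\sgn(\varepsilon_{t+1})$.

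Let $Z_t=hY_t-h'Y'_t$ and $\mathcal H_t=\sigma(\varepsilon_s,Y_s,Y'_s,\,s\leq t)$. The variable $Z_t$ is centred and independent of $\mathcal H_{t-1}$. By Bayes' formula,
$$\E[\varepsilon_t\,|\,\mathcal H_{t-1}]=-\frac{b\,Y'_{t-1}\,\E|\varepsilon_0|}{1+\rho Y_{t-1}Y'_{t-1}}=-h'(Y'_{t-1}-\rho Y_{t-1})=Z_{t-1}.$$
So $\varepsilon'_t=\varepsilon_t+Z_t-Z_{t-1}$ is a martingale difference for $(\mathcal H_t)$, and $r_t=\varepsilon'_t+h'(Y'_t-Y'_{t-1})$. The returns are not i.i.d., since $\E[r_0r_1]=-h^2$.
\end{proof}

\section{Proof for the market model with autocorrelated price increments}\label{app:fbm}

\begin{proof}[Proof of Theorem~\ref{thm:fbm}]
We have $\left|\,\|p_k-p_0\|_2-\sigma k^H\right|\leq S$ for all $k$. The law of the returns thus determines $H$ and $\sigma$, hence $(a_k)$, $\varsigma_n$, and the law of $W_n$. It remains to prove the formula.

Let $U_t=\sum_ka_k\eta_{t-k}$. Then $\sum_ka_kr_{t-k}=e_t+U_t-U_{t-1}$, so that
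$$W_n=\sum_{t=1}^n\frac{n-t+1}ne_t-U_0+\frac1n\sum_{t=1}^nU_t.$$
The first sum has law $\mathcal N(0,\varsigma_n^2)$. It is independent of $\G_0$, and so of $U_0$. Since $\sum_ka_k=0$,
$$\Big|\frac1n\sum_{t=1}^nU_t\Big|=\Big|\sum_k\frac{a_k}n\sum_{t=1}^n(\eta_{t-k}-\eta_t)\Big|\leq S\sum_k|a_k|\min\Big(1,\frac kn\Big).$$
This deterministic bound tends to zero. Hence, for every real $\lambda$,
$$\lim_{n\to\infty}\left(\log\E\left[e^{\lambda W_n}\right]-\frac{\lambda^2\varsigma_n^2}2\right)=\log\E\left[e^{-\lambda U_0}\right].$$
After division by $\lambda$, the right side tends to the essential supremum of $-U_0$ as $\lambda\to+\infty$. Every finite pattern of signs has positive probability and $(a_k)$ is summable, so this supremum is $\frac S2\sum_k|a_k|$.
\end{proof}

\section{Proof for the estimator}\label{app:estim}

\begin{proof}[Proof of Theorem~\ref{thm:estim}]
In the first three steps, the design $d$ is fixed and $n\geq\max(d,K)$. We write $\av$ for the average over $1\leq t\leq N$.

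\medskip\noindent\emph{Step 1: an exact decomposition.}
Let $\kappa=\kappa(S)$ and $\Gamma_t=\kappa-iu\eta_t$. With $y=uS/2\leq0.01$, we have $\Gamma_t=(y/\sin y)e^{-iu\eta_t}$, where $y/\sin y=1$ if $y=0$. Hence $\operatorname{Re}\Gamma_t\geq0.99$, $|\Gamma_t|\leq1.01$, and
$$e^{iur_t}\Gamma_t=e^{iu\varepsilon_t}\Gamma_{t-1},\qquad\Gamma_{t-1}-\Gamma_t=iu(r_t-\varepsilon_t).$$
These two identities give
\begin{equation}\label{eq:onestep}
\kappa\xi_t-\varphi_zr_t=iu\xi_t\eta_t+D_t+\delta\Gamma_{t-1},
\end{equation}
where
$$D_t=\frac{e^{iu\varepsilon_t}-\varphi(u)}{iu}\,\Gamma_{t-1}-\varphi_z\varepsilon_t,\qquad\delta=\frac{\varphi(u)-\varphi_z}{iu}.$$
We multiply~\eqref{eq:onestep} by $C_{t-1}$ and its conjugate by $A_{t-1}$, and add both to $iuQ_{t-1}r_t$. The signs telescope, because
$$(Q_t-Q_{t-1})\eta_t+Q_{t-1}r_t=Q_t\eta_t-Q_{t-1}\eta_{t-1}+Q_{t-1}\varepsilon_t.$$
Using also $C_{t-1}\xi_t+A_{t-1}\overline{\xi_t}=Q_t-Q_{t-1}+2A_{t-1}\overline{\xi_t}$, we obtain
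\begin{equation}\label{eq:decomp}
\begin{split}
m_\ell(s,z)={}&E_\ell(s,z)+\delta\av(C_{t-1}\Gamma_{t-1})+\overline\delta\av(A_{t-1}\overline{\Gamma_{t-1}})\\
&+2(\kappa(s)-\kappa)\av(A_{t-1}\overline{\xi_t}),
\end{split}
\end{equation}
where
$$E_\ell(s,z)=\av\left(iuQ_{t-1}\varepsilon_t+C_{t-1}D_t+A_{t-1}\overline{D_t}\right)+\big(iu\eta_N+\kappa(s)-\kappa\big)\frac{Q_N}N.$$

\medskip\noindent\emph{Step 2: the random error.}
Let $|z|\leq2$. Then $|\xi_t(z)|\leq3/u$ and $|\xi_t(z)-\xi_t(0)|\leq u$. The sequence $x_j$ follows the recursion of Lemma~\ref{lem:gate}, with
$$X_j=\langle\psi_{t-1}\xi_t\rangle_j,\qquad B_j=\langle\xi_t\rangle_j\ \text{ if }\ell=1,\qquad B_j=-\langle\psi_{t-1}\overline{\xi_t}\rangle_j\ \text{ if }\ell=2.$$
These numbers have modulus at most $M$, and $|X_j-1|\leq\frac14+uL\leq\frac12$ on good blocks. Hence $|x_j|\leq R$, and
$$|C_t|+|A_t|\leq2RL,\qquad|Q_t|\leq KR+KM(R+1)\leq3KMR.$$

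By Assumptions~\ref{as:causal} and~\ref{as:bounds}, $\E[D_t\,|\,\G_{t-1}]=0$. Also $\|D_t\|_2\leq3$, since $\|e^{iu\varepsilon_t}-\varphi(u)\|_2\leq u$. The variables $Q_{t-1}$, $C_{t-1}$, and $A_{t-1}$ are $\G_{t-1}$-measurable. The terms averaged in $E_\ell$ are thus martingale differences, with $L^2$ norm at most $3uKMR+6RL\leq KMR/4$. Since $|iu\eta_N+\kappa(s)-\kappa|\leq u+u^2$, the boundary term is at most $KMR/(4N)$, uniformly in $s$ and $z$. Therefore
$$\|E_\ell(s,z)\|_2\leq\frac{KMR}{2\sqrt N}.$$
At $(s,z)=(S,z_0)$, we have $\delta=0$ and $m_\ell=E_\ell$. Summing over the designs gives $\E[T_n(S)]\leq1$, and Markov's inequality proves (i).

We also need a bound uniform in $z$. The weights $w_j$ do not depend on $z$, so the martingale part of $E_\ell$ is a polynomial $F(z,\overline z)$. If $\overline z$ is replaced by an independent variable $z'$, all the bounds of this step remain true for $|z|,|z'|\leq2$. By Cauchy's formula, the supremum of $|F|$ on $|z|,|z'|\leq1$ is at most four times the mean of $|F|$ on the torus $|z|=|z'|=2$. Taking $L^2$ norms, we get
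\begin{equation}\label{eq:unif}
\Xi_n:=\max_{\ell}\ \sup_{s\in[0,2],\,|z|\leq1}|E_\ell(s,z)|=\mathcal O_{\proba}(n^{-1/2}).
\end{equation}

\medskip\noindent\emph{Step 3: inversion.}
Let $\beta_n$ be the proportion of bad blocks among the first $N/K$, and let $|z|\leq1$. Below, $c_L$ denotes constants that depend on $L$ but not on $K$.

For $\ell=1$, we have $A_t=0$, and $|B_j|\leq6u$ on good blocks. Lemma~\ref{lem:gate} gives
$$\operatorname{Re}\av(C_{t-1}\Gamma_{t-1})\geq0.99-1.01\cdot12uL-c_L\beta_n\geq0.86-c_L\beta_n.$$
For $\ell=2$, $\av(A_{t-1}\overline{\xi_t})$ is the average of $w_{j-1}\overline{X_j}$ over the blocks. We have $\operatorname{Re}X_j\geq1/2$ on good blocks and $|X_j|\leq M$ on the others. Lemma~\ref{lem:gate} gives
$$\operatorname{Re}\av(A_{t-1}\overline{\xi_t})\geq\tfrac12-c_L\beta_n.$$
So there is $\beta^*>0$, depending only on $L$, such that these two real parts are at least $1/2$ and $1/4$ respectively when $\beta_n\leq\beta^*$. On this event, \eqref{eq:decomp} for $\ell=1$ and $\ell=2$ yields
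$$\tfrac12|\delta|\leq|m_1(s,z)|+\Xi_n,\qquad\tfrac12|\kappa(s)-\kappa|\leq|m_2(s,z)|+\Xi_n+3RL|\delta|.$$
The Taylor series $1-y\cot y=y^2/3+\dots$ has nonnegative coefficients, so $|\kappa(s)-\kappa|\geq u^2|s^2-S^2|/12$. We choose for $z$ the minimizer in the definition of $T_n(s)$, and use $N\geq n/2$. On $\{\beta_n\leq\beta^*\}$, we obtain
\begin{equation}\label{eq:invert}
|s^2-S^2|\leq c_d\left(\sqrt{T_n(s)/n}+\Xi_n\right)\qquad\text{for all }s\in[0,2],
\end{equation}
where $c_d$ depends only on the design.

\medskip\noindent\emph{Step 4: existence of a suitable design.}
Under the hypotheses of (ii), $S>0$, and $\E[r_t\,|\,\F_{t-1}]$ is not zero, by Theorem~\ref{thm:ident}(iii). By the monotone class theorem, there is a rational box $B$ such that $\E[r_t\mathbf 1_B(r_{t-1},\dots,r_{t-m})]\neq0$. We choose a rational $v$ such that $\psi=v\mathbf 1_B$ satisfies $|\E[\psi_{t-1}r_t]-1|\leq1/8$ for $t>m$. This fixes $L$, $u$, and $\beta^*$.

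We have $|\xi_t(0)-r_t|\leq ur_t^2/2$, $\E[r_t]=0$, and $\E[r_t^2]\leq9$. Hence, for $t>m$,
$$\left|\E[\psi_{t-1}\xi_t(0)]-1\right|\leq\tfrac18+\tfrac92uL<\tfrac14,\qquad\left|\E[\xi_t(0)]\right|\leq\tfrac92u<5u.$$
By stationarity, all the blocks that start after time $m$ are bad with the same probability $P_K$. By the ergodic theorem, $P_K\to0$ as $K\to\infty$. Markov's inequality gives
$$\limsup_{n\to\infty}\proba(\beta_n>\beta^*)\leq P_K/\beta^*.$$

Given $\zeta>0$, we fix $K$ such that $P_K/\beta^*<\zeta$. For the design $(\psi,K)$ and all large $n$, inequality~\eqref{eq:invert} holds with probability at least $1-\zeta$. We have $T_n(\widehat S_n)\leq T_n(S)=\mathcal O_{\proba}(1)$, and $T_n\leq1/\alpha$ on $I_n(\alpha)$. Since $\zeta$ is arbitrary, \eqref{eq:unif} and the inequality $|s-S|\leq|s^2-S^2|/S$ prove (ii).
\end{proof}

\end{document}
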